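# Logarithmic Nash Regret Against a Hidden Opponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner repeatedly plays an unknown zero-sum game against an arbitrary opponent and is compared with the value of the game. Polylogarithmic regret is known when the learner sees the opponent's actions, or when the game has a strict pure equilibrium. For hidden actions and mixed equilibria, the best known bound is $O(\sqrt T)$. We settle this case for almost every game. If rewards carry i.i.d. additive noise of unknown law, a single algorithm has regret $O(\log T)$ in almost every matrix game, and the same rate holds in almost every episodic Markov game. If rewards are Bernoulli, every algorithm fails to achieve $o(\sqrt T)$ in almost every matrix game without a saddle point. We also classify analytic families of games with finitely many observations and generically unique equilibria. The best rate is (i) polylogarithmic, (ii) $T^{1/3}$ or (iii) $\sqrt T$, according to what equilibrium play reveals about the optimal strategy.

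## 1 Introduction

Learning to play an unknown zero-sum game from noisy rewards is a basic problem in online learning. A player who knows the game can secure its value in every round. The *Nash regret* of a learner is the amount by which its expected total reward falls short of this guarantee. Adversarial bandit algorithms bound it by $O(\sqrt T)$. When the opponent has one action, the problem is a stochastic bandit, and the rate on a fixed instance is $\log T$.

Maiti, Jamieson and Ratliff [MJR23] asked whether instance-dependent polylogarithmic rates survive against an adversary. Ito et al. [ILM+26] raised the question for general games and distinguished two feedback models: an *informed* learner sees the opponent's action, and an *uninformed* learner does not. Zhang [Zha26] resolved the informed case. Ito et al. resolved the uninformed case for strict pure equilibria. To our knowledge, the uninformed case with mixed equilibria has remained open, and the known lower bounds suggest that $\sqrt T$ is unavoidable there.

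In this paper we show that the answer depends on whether the optimal strategy can be read off the distribution of the learner's observations at equilibrium. Under additive noise it almost always can. The difficulty is that the opponent need not play at equilibrium. It can withhold actions or imitate another game, and the learner cannot see which it is doing.

We handle this with an idea from the analysis of sleeping combinatorial bandits by Abhishek, Ghalme, Gujar and Narahari [AGGN21]. There, an adversary decides which arms can be sampled. Their analysis shows that once the arms of the optimistic super-arm are *saturated*, monotonicity certifies the choice, however little is known about the other arms. In our problem the opponent's hidden mixture takes the place of the availability set, and the equilibrium support takes the place of the super-arm. Fixing the opponent's mixture can only raise the value. So a saturated optimistic set either is the true support or comes with a reward target above the value, and both outcomes are safe.

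Section 2 gives the model and the results, Section 3 the algorithm, and Section 4 its analysis and the lower bounds. Section 5 works out three examples. Sections 6 and 7 discuss earlier work and remaining questions. Deferred proofs are in the appendix.

## 2 Model and Assumptions

The learner has rows $[n]$ and the opponent has columns $[m]$. Let $\mathcal P(I)$ denote the distributions supported in $I$. Norms are Euclidean.

In round $t$ the learner chooses $p_t\in\mathcal P([n])$ as a function of $T$ and of its past rows and observations. The opponent knows the game, the past and $p_t$, and chooses a column $j_t$. A row $i_t\sim p_t$ is then drawn, and the learner receives an observation with law $P_{i_tj_t}$.

From its row and observation the learner computes a feature vector $\phi_t\in\mathbb R^d$, whose first coordinate is the reward $r_t$. We assume that $\mathbb E e^{|\phi_{t,l}|}\le 9$ for every coordinate $l$ under every $P_{ij}$, and that the mean rewards form a matrix $A\in[0,1]^{n\times m}$. With $v=\max_x\min_y x^\top Ay$, the Nash regret is
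$$R_T=\sup_{\text{opponents}}\ \mathbb E\sum_{t=1}^T(v-r_t).$$

The *signature* of a mixture $y$ of columns is the matrix $S(y)\in\mathbb R^{n\times d}$ whose $i$-th row is the mean feature vector of row $i$ against $y$. It is linear in $y$, and its first column is $Ay$. Our general upper bound needs two properties.

**Property 1 (Regularity).** There is an optimal strategy $x^\star$, with support $I^\star$, such that all mixtures in
$$Y^\star=\{y:(Ay)_i\le v\text{ for all }i\in I^\star\}$$
have the same signature $S^\star$ and satisfy $(Ay)_i<v$ for $i\notin I^\star$.

Every game with a unique equilibrium is regular (Fact 1 in Appendix A).

A *chart* is a triple $(I,\Sigma,f)$ consisting of a set $I\subseteq[n]$, a closed set $\Sigma\subseteq\mathbb R^{n\times d}$ and a Borel map $f:\mathbb R^{n\times d}\to\mathcal P(I)$. An *atlas* is a sequence of charts known to the learner. It depends on the class of games, and we construct one for each class that we study.

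**Property 2 (Decodability).** Some chart has $I=I^\star$ and $S^\star\in\Sigma$. The first such chart satisfies $\|f(S)-x^\star\|\le C\|S-S^\star\|$ for all $S$, with a constant $C$ unknown to the learner.

Atlases come in three types, each with a budget $B$.

| Type | Requirement on every chart | Budget $B$ |
|---|---|---|
| 1 | $f$ and membership in $\Sigma$ depend only on the rows in $I$ | $\log T$ |
| 2 | $f$ depends only on the rows in $I$ | $\log^{4/3}T$ |
| 3 | none | $T^{1/3}$ |

### Main Results of the Paper

- Under Properties 1 and 2, the regret is $O(B)$ (Theorem 1).
- With hidden actions and i.i.d. additive noise, almost every matrix game has regret $O(\log T)$ (Theorem 2). The exceptional null set cannot be removed (Example 3).
- The same holds for almost every uninformed episodic Markov game (Theorem 3).
- For analytic families with finitely many observations and generically unique equilibria, the best rate is polylogarithmic, $T^{1/3}$ or $\sqrt T$ (Theorem 4). Hidden actions with Bernoulli rewards give $\sqrt T$. The option of paying to see the action gives $T^{1/3}$.

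## 3 The Setting

### Notational Setup

Put $\Lambda=\log T$ and
$$L=\lceil B^{3/2}\rceil,\qquad \ell=\max\{B,\Lambda B^{1/4}\},\qquad w=12B^{-1/8},\qquad \tau=B^{-1/16}.$$

The constants $C$ and $T_0$ depend on the game and the atlas, but not on $T$ or the opponent, and $C$ may change from line to line. Since $R_T\le T$, we assume $T\ge T_0$ in the upper bounds. In particular, $\ell\le B^{5/4}$, $C\ell\le L$, $2L\le T$ and $Cw\le\tau\le1/C$. For horizons with $n\ell>L$, the learner plays arbitrarily.

For a mixture $y$, define the *surplus* $\delta(y)$ and the *gaps* $\Delta_i(y)$ by
$$\delta(y)=\max_i(Ay)_i-v\ge0,\qquad \Delta_i(y)=\max_{i'}(Ay)_{i'}-(Ay)_i.$$
Let $\Delta_i^\star$ be the common value of $\Delta_i$ on $Y^\star$. It is zero exactly when $i\in I^\star$. Hoffman's bound (Fact 2), applied to $Y^\star$, gives the following.

**Observation 1.** For every $y$,
$$\|S(y)-S^\star\|\le C\Big(\max_{i\in I^\star}(Ay)_i-v\Big)\le C\delta(y),\qquad |\Delta_i(y)-\Delta_i^\star|\le C\delta(y).$$

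For a block of rounds, let $\bar y$ be the empirical distribution of the hidden columns, and let $g=A\bar y$. The learner estimates $S(\bar y)$ by $\hat S$, the block average of $e_{i_t}\phi_t^\top/p_{t,i_t}$. The first column $\hat g$ of $\hat S$ is the average of $\hat a_t=r_te_{i_t}/p_{t,i_t}$, an unbiased estimate of $a_t=Ae_{j_t}$.

*Ascent* on a closed convex set $D$ with step $\eta$ is the update $x_{t+1}=\mathrm{Proj}_D(x_t+\eta\hat a_t)$.

A *window* with quotas $N_i\in[B,\ell]$ is a block of $L$ rounds in which $p_t=x_t$ follows ascent on $\{x\in\mathcal P([n]):x_i\ge N_i/L\ \forall i\}$. It starts at the uniform distribution and uses step $\sqrt B/L$. We use three terms for a window.

- Row $i$ is *saturated* if $N_i=\ell$. Then $12\sqrt{\Lambda/N_i}\le w$.
- The window is *accurate* if $|\hat S_{il}-S(\bar y)_{il}|\le12\sqrt{\Lambda/N_i}$ for all $i,l$.
- The window is *profitable* if its surplus $\delta=\delta(\bar y)$ exceeds $w$.

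**Observation 2.** Given the past, a window is accurate with probability at least $1-2ndT^{-4}$. In any block of fixed length $L'$ on which $p_{t,i}\ge p$, row $i$ of $\hat S-S(\bar y)$ has expected squared norm at most $C/(pL')$.

### The algorithm SDA (Saturate, Decode, Ascend)

1. **Pilot.** Run window 0 with all quotas equal to $B$. Put $\hat\Delta_i=\max_{i'}\hat g_{i'}-\hat g_i$. In window 1, use $N_i=\ell$ if $\hat\Delta_i\le\tau$, and otherwise
$$N_i=\min\{\ell,\ \max\{B,\,10^4\Lambda/\hat\Delta_i^2\}\}.$$
In all later windows, use $N_i=\ell$.
2. **Saturate.** Run the next window and compute
$$U_i=\hat g_i+12\sqrt{\Lambda/N_i},\qquad \bar v=\max_iU_i,\qquad I=\{i:U_i\ge\bar v-\tau\}.$$
If the optimistic set $I$ contains an unsaturated row, repeat this step.
3. **Decode.** Among the first $T$ charts, take the first with row set $I$ and $\mathrm{dist}(\hat S,\Sigma)\le\tau$. If there is none, let $f$ be constantly uniform on $I$. Put $x^0=f(\hat S)$ and set the target $b=\bar v-4w$.
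4. **Ascend.** Start a *commitment*, described below. Abandon it and return to step 2 as soon as the sum of $b-r_t$ over its rounds exceeds $B^{5/4}$.

A commitment consists of epochs $e=1,2,\dots$ of length $L_e=2^e$. Let $\kappa_e=1$ for types 1 and 2, and $\kappa_e=L_e^{1/3}$ for type 3. Let $\Pi$ be the orthogonal projection onto the vectors that are supported in $I$ and sum to zero.

Epoch $e$ runs ascent on $D=\{x\in\mathcal P(I):x\ge x^0/2\}$ from a point $c_e$. Its step and the distribution it plays are
$$\eta_e=\frac{\kappa_e+\hat z_{e-1}}{L_e},\qquad p_t=(1-\gamma_e)x_t+\frac{\gamma_e}{n}\mathbf 1,\qquad\text{where } \gamma_e=\frac{\kappa_e}{2L_e}.$$
Initially $c_1=x^0$ and $\hat z_0=0$. After epoch $e$, with estimates $\hat S_e$ and $\hat g_e$, put $\hat z_e=\sqrt{L_e}\,\|\Pi\hat g_e\|$. Let $c_{e+1}$ be the projection of $f(\hat S_e)$ onto $\{x\in D:\|x-x^0\|\le\tau\}$.

The step is very small on purpose. If $c_e$ is within about $L_e^{-1/2}$ of $x^\star$, then ascent with step $1/L_e$ has constant regret against $x^\star$ over the whole epoch.

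## 4 Regret Analysis of SDA

We first prove the general bound. We then construct atlases for hidden opponents, and finish with the classification.

**Theorem 1.** Under Properties 1 and 2, SDA has $R_T=O(B)$.

*Proof.* We use four lemmas, proved in Appendix B. The first says that surplus becomes negative regret.

**Lemma 1.** Given the past, the expected regret of a window is at most $CB+\sum_iN_i\Delta_i^\star-\frac L2\mathbb E\delta$.

The second is the counterpart of Lemma 3 of [AGGN21]. Rows outside the optimistic set need not be saturated.

**Lemma 2.** Suppose that a window is accurate and that all rows of $I$ are saturated. Then $\delta-4w\le b-v\le\delta-2w$. If also $\delta\le4w$, the commitment is *correct*: $I=I^\star$, the chart is the one in Property 2, and $\|x^0-x^\star\|\le\tau$.

**Lemma 3.** The following holds outside an event of probability at most $CB^{-3/4}$. If window 0 is not profitable, the quotas of window 1 satisfy $\sum_iN_i\Delta_i^\star\le CB$. If in addition window 1 is accurate and not profitable, all rows of its optimistic set are saturated.

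**Lemma 4.** Condition on the past at the start of a commitment.

1. If $b\ge v$, its expected regret is at most $CB^{5/4}$.
2. If it is correct, its expected regret is at most $CB$.
3. If it is correct and $b\le v-w$, it is abandoned with probability at most $CB^{-1/4}$.

**Putting everything together.** Fix an opponent. If the horizon ends inside a window, finish that window against a minimax strategy. This cannot decrease the expected regret. Let $X$ be the number of windows after the first two, and let $W$ be the number of profitable windows. The expected number of inaccurate windows is at most $CT^{-3}$.

The term $\sum_iN_i\Delta_i^\star$ is at most $CB$ in window 0 and at most $CB^{5/4}$ in every window. By Lemmas 1 and 3, the windows contribute at most
$$CB+CB^{5/4}(\mathbb EX+\mathbb EW)-\tfrac12wL\,\mathbb EW.$$

There are at most $1+X$ commitments. By Lemma 2, a commitment that follows an accurate window is either correct, or has $b\ge v$ and follows a profitable window. A commitment that follows an inaccurate window has expected regret at most $T$. By Lemma 4, the total expected regret is therefore at most
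$$CB+CB^{5/4}(\mathbb EX+\mathbb EW)-6B^{11/8}\,\mathbb EW.\tag{1}$$

The variable $X$ counts the windows, from window 1 on, that are followed by another window. Each such window falls into one of four cases.

- It is profitable.
- It is inaccurate.
- It is window 1, and either window 0 is profitable or the exceptional event of Lemma 3 occurs.
- It starts a correct commitment with $b\le v-w$, which is then abandoned.

Hence $\mathbb EX\le\mathbb EW+CB^{-1/4}(1+\mathbb EX)$, which gives $\mathbb EX\le2\,\mathbb EW+CB^{-1/4}$. Substituting in (1) bounds the regret by
$$CB+(CB^{5/4}-6B^{11/8})\,\mathbb EW\le CB.\qquad\blacksquare$$

### Hidden actions with additive noise

Suppose that the learner observes only $r_t=A_{i_tj_t}+\xi_t$. The $\xi_t$ are i.i.d., centered and 1-sub-Gaussian, and each is independent of the past and of the current actions.

**Theorem 2.** There is a learner that knows only $n$ and $T$ and has $R_T=O(\log T)$ for every $m$, almost every $A\in[0,1]^{n\times m}$ and every noise law.

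For $m=1$ and Gaussian noise, this is the order of the lower bound of Lai and Robbins [LR85].

As features we use $r_t$ and the real and imaginary parts of $e^{\mathrm i\omega_qr_t}$, where $\omega_q=q/(2n^2)$ and $0\le q<2n^2$. The moment assumption holds because $\mathbb Ee^{|r_t|}\le2e^{3/2}<9$.

For a $k\times k$ matrix $K$ and a mixture $y$ of its columns, the *data* of $(K,y)$ are the means of these features for each row. A map $h$ is *calm* at $u$ if $\|h(u')-h(u)\|\le C\|u'-u\|$ for all $u'$ near $u$. Smooth maps are calm, and so are compositions of calm maps. For a bounded map, the inequality extends to all $u'$.

**Lemma 5.** For $2\le k\le n$ there is a Borel map on data with the following property. Fix any $F\in\mathbb R^{k\times k}$. For almost every $K\in[0,1]^{k\times k}$, every positive mixture $y$ with $(K+F)y\in\mathbb R\mathbf 1$, and every noise law, the map is calm at the data of $(K,y)$ and returns $(K,y)$ there, up to the order of the columns.

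*Proof of Theorem 2.* For almost every $A$, the equilibrium is unique and every square submatrix avoids the null set of Lemma 5 with $F=0$. Property 1 then holds.

Use one chart for each nonempty $I$, with $\Sigma$ the whole space. If $|I|=1$, the map $f$ is constant. Otherwise $f$ applies Lemma 5 to the rows in $I$. It then solves $x^\top K\in\mathbb R\mathbf 1^\top$, $\sum_ix_i=1$ and projects the solution onto $\mathcal P(I)$. Where a step is undefined, it returns the uniform distribution.

By Fact 1, this linear system is nonsingular at the true submatrix and has solution $x^\star$. So Property 2 holds with an atlas of type 1, and Theorem 1 applies. ∎

Next consider an episodic Markov game with $H$ layers of states. The first layer has one state, and each later layer has at least two. Actions $(i,j)$ at state $s$ give reward $R_s(i,j)+\xi$, where $R_s(i,j)\in[0,1]$ and the noise is as above. Independently, they lead to state $s'$ with probability $P(s'\mid s,i,j)$.

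Before each episode the opponent picks any Markov policy, possibly randomized and depending on earlier episodes. The learner sees only the states, its own actions and its rewards. Regret over $T$ episodes is measured against the minimax value.

**Theorem 3.** For given state and action sets, there is a learner with $R_T=O(\log T)$ for almost every $(R,P)$ and every noise law.

The proof, in Appendix B, verifies Properties 1 and 2 for the game whose rows and columns are policies.

### The three rates

All of our lower bounds come from one comparison.

**Lemma 6.** Let $G$ and $G'$ be games with the same rows and observation space, and with unique equilibria $(x^\star,y^\star)$ and $(x',y')$. For each row, take the KL divergence from its observation law in $G$ against $y^\star$ to its law in $G'$ against $y'$. Suppose that this is zero on $I^\star$ and at most $\mathrm{kl}$ elsewhere. Then every learner satisfies
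$$R_T(G)+R_T(G')\ge c\min\big\{\|x^\star-x'\|\sqrt T,\ 1/\mathrm{kl}\big\}.$$
The constant $c>0$ is locally uniform in the two payoff matrices.

An *analytic family* has a finite observation set, and its reward is a known $[0,1]$-valued function of the row and the observation. The probabilities $P_{ij}(o)$ are real-analytic in a parameter $\theta$ that ranges over an open Euclidean set. We require the equilibrium to be unique for almost every $\theta$.

As features we take the reward and the indicators of all observations. Then $S^\star(\theta)$ lists the observation laws at equilibrium. Let $S^{\rm on}(\theta)$ consist of its rows in $I^\star(\theta)$. Consider a global and a local condition, in which $\mathrm D$ denotes the derivative in $\theta$.

- **(G)** On some set of full measure, $S^\star$ determines $x^\star$.
- **(L)** At almost every $\theta$, $\ker\mathrm DS^{\rm on}\subseteq\ker\mathrm Dx^\star$.

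**Theorem 4.** Every analytic family falls into one of three cases.

1. If (G) and (L) hold, some learner has $R_T=O(\log^{4/3}T)$ almost everywhere. The bound is $O(\log T)$ if $(I^\star,S^{\rm on})$ determines $x^\star$ on a set of full measure.
2. If (G) holds and (L) fails, some learner has $R_T=O(T^{1/3})$ almost everywhere, and none has $o(T^{1/3})$ almost everywhere.
3. If (G) fails, some learner has $R_T=O(\sqrt T)$ everywhere, and none has $o(\sqrt T)$ almost everywhere.

Moreover, every learner has $R_T\ne o(T^{1/3})$ at almost every $\theta$ with $\ker\mathrm DS^{\rm on}\not\subseteq\ker\mathrm Dx^\star$, and $R_T\ne o(\sqrt T)$ at almost every $\theta$ with $\ker\mathrm DS^\star\not\subseteq\ker\mathrm Dx^\star$.

The proof is in Appendix B. The middle exponent arises when the missing information comes only from suboptimal rows. Buying $N$ such samples costs order $N$, and the remaining error costs order $\sqrt{T/N}$.

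## 5 Examples

**Example 1: Bernoulli rewards.** Let $\theta=A\in(0,1)^{n\times m}$, and let the learner see only a Bernoulli$(A_{ij})$ reward. Take a game with a unique equilibrium and no saddle point. Let $J^\star$ be the support of $y^\star$, and let $K$ be the submatrix on $I^\star\times J^\star$.

Choose $i\in I^\star$ and a nonzero $h$, supported in $J^\star$, with $h^\top y^\star=0$. A small move of $A$ in the direction $e_ih^\top$ preserves $y^\star$, $v$ and $Ay^\star$, so it preserves $S^\star$. Differentiating $x^{\star\top}K=v\mathbf 1^\top$ gives $\dot x^\top K=-x_i^\star h^\top\ne0$, so $x^\star$ moves. By Theorem 4, every learner has $\limsup R_T/\sqrt T>0$ in almost every game without a saddle point.

**Example 2: paying to look.** Give each row of Example 1 two versions, and let $Y$ be the Bernoulli outcome. The ordinary version shows $Y$ and pays $(1+Y)/2$. The costly version shows $(Y,j_t)$ and pays $Y/2$.

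The laws of the costly rows determine $y^\star$ and the columns in $J^\star$, so (G) holds. The costly rows are strictly dominated, so the direction from Example 1 still preserves $S^{\rm on}$. Thus $O(T^{1/3})$ is attainable almost everywhere, and every learner has $\limsup R_T/T^{1/3}>0$ in almost every game without a saddle point.

**Example 3: the null set is needed.** Consider additive noise and the two games
$$A=\frac16\begin{pmatrix}1&4&4\\4&1&4\\5&4&0\end{pmatrix},\qquad A'=\frac16\begin{pmatrix}1&4&4\\4&1&4\\4&5&0\end{pmatrix}.$$
Both have value $1/2$ and a unique equilibrium in which the opponent plays uniformly. The optimal strategies are $(5,4,3)/12$ and $(4,5,3)/12$. Against uniform play, each row has the same reward law in both games. Lemma 6 gives $R_T(A)+R_T(A')\ge c\sqrt T$, even without noise.

## 6 Related Work

O'Donoghue, Lattimore and Osband [OLO21] proved $\tilde O(\sqrt T)$ Nash regret for matrix games with bandit feedback and observed actions. Maiti et al. [MJR23] obtained polylogarithmic bounds for noisy full-matrix feedback, and for $2\times2$ games with bandit feedback. Zhang [Zha26] obtained them for all finite matrix games with bandit feedback. All of these algorithms observe the opponent's actions. Theorem 2 removes that requirement, at the price of identically distributed noise and a null set of exceptions.

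We take from [MJR23] the device of moving by about $1/t$ per round near an estimated equilibrium, in doubling epochs. That paper also proves $\sqrt T$ lower bounds in $2\times2$ games for algorithms that ignore the opponent's actions. Lemma 6 builds on its $T^{-1/2}$ perturbation and its best-responding opponent.

The closest work is [ILM+26]. For uninformed learners it proves $O(\log T)$ Nash regret when there is a strict pure equilibrium, and a $\sqrt T$ lower bound for a non-strict one. For games without a pure equilibrium, its fast rates concern the weaker pure-strategy maximin benchmark. Its analysis also uses the negative regret created by the opponent's deviations.

For uninformed Markov games, Tian et al. [TWYS21] proved a $T^{2/3}$ bound, and Liu et al. [LLRZ26] reached $\sqrt T$. These worst-case bounds need no genericity or additive noise. The logarithmic bounds of Dou et al. [DYWD21] concern turn-based games. We know of no earlier $o(\sqrt T)$ bound for generic simultaneous-move Markov games against a hidden adversary.

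The saturation test comes from [AGGN21], whose learner observes the availability set and needs no decoding. Estimating first and verifying afterwards follows Graves and Lai [GL97]. Lemma 5 combines Prony's Vandermonde argument with the cross-relation used in blind channel identification [XLTK95]. Theorem 4 is in the spirit of the classification of partial monitoring [BFP+14], which concerns external regret in a known game.

## 7 Conclusion and Future Work

Logarithmic Nash regret does not require seeing the opponent. With i.i.d. additive noise it is attainable in almost every matrix game and almost every Markov game. For analytic families, two identifiability conditions decide among three rates.

Our bounds describe the dependence on $T$ only. The constants come partly from compactness and may be very large. We make no claim of computational efficiency, and the Markov learner enumerates policies. Explicit constants and efficient decoders are natural next steps. We also leave open the best power of $\log T$ in the first case of Theorem 4, and the classification of families whose equilibria are not generically unique.

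## Appendix A: Preliminaries

**Fact 1** ([BKS50, vD91]). Almost every matrix game has a unique equilibrium. If the equilibrium is unique, its supports $I^\star$ and $J^\star$ have equal size, and each action outside them is strictly worse against the other player's equilibrium strategy. For the submatrix $K$ on $I^\star\times J^\star$, the bordered matrix $\left(\begin{smallmatrix}K&\mathbf 1\\\mathbf 1^\top&0\end{smallmatrix}\right)$ is invertible.

Consequently, nearby games have unique equilibria with the same supports, and these depend analytically on $A$. Also $Y^\star=\{y^\star\}$, since a small move from $y^\star$ toward any point of $Y^\star$ remains minimax.

**Fact 2** ([Hof52]). If finitely many linear inequalities have a solution in a simplex, the distance from any point of the simplex to the solution set is at most a constant times its largest violation.

**Fact 3** ([Zin03]). Ascent on $D\subseteq\mathcal P(I)$ from $c$ satisfies, on every sample path and for all $u\in D$,
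$$\sum_t\langle u-x_t,\hat a_t\rangle\le\frac{\|u-c\|^2}{2\eta}+\frac\eta2\sum_t\|(\hat a_t)_I\|^2.$$

**Fact 4.** A nonzero analytic function on a connected open set vanishes only on a null set. Hence an analytic map has its maximal rank outside a relatively closed null set. Where its rank is locally constant, it is a coordinate projection in suitable smooth local coordinates on the source and the target.

**Fact 5** (Steinhaus). If a measurable Euclidean set has positive measure, its difference set contains a neighborhood of zero.

We also use the following consequence of the exponential series:
$$e^{uz}\le1+uz+u^2e^{|z|}\qquad\text{for }|u|\le1.\tag{2}$$

## Appendix B: Omitted Proofs

### Proof of Observation 2

Given the past and $j_t$, the variable $Y_t=\phi_{t,l}\mathbf 1\{i_t=i\}/p_{t,i}$ has mean $S(e_{j_t})_{il}$ and second moment at most $C/p_{t,i}$. Orthogonality of martingale differences gives the second claim.

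In a window, (2) gives $\mathbb Ee^{\lambda Y_t}\le\exp(\lambda\mathbb EY_t+9\lambda^2L/N_i)$, conditionally, for $|\lambda|\le N_i/L$. Put $\varepsilon=12\sqrt{\Lambda/N_i}\le12$ and $\lambda=\pm N_i\varepsilon/(18L)$. The Chernoff bound shows that the average deviates by more than $\varepsilon$ with probability at most $2e^{-N_i\varepsilon^2/36}=2T^{-4}$. A union bound over $(i,l)$ finishes the proof. ∎

### Proof of Lemma 1

Let $u$ put mass $N_i/L$ on each row $i$ and the remaining mass on a maximizer of $g$. Then $L\langle u,g\rangle=L(v+\delta)-\sum_iN_i\Delta_i(\bar y)$. Since $r_t=\langle x_t,\hat a_t\rangle$, Fact 3 gives
$$\sum_t(v-r_t)\le-L\delta+\sum_iN_i\Delta_i(\bar y)+L\|\hat g-g\|+\frac1\eta+\frac\eta2\sum_t\|\hat a_t\|^2.$$
We have $\mathbb E\|\hat g-g\|^2\le C/B$ and $\mathbb E\|\hat a_t\|^2\le CL/B$. So the last three terms have expectation at most $CL/\sqrt B\le CB$. By Observation 1,
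$$\sum_iN_i\Delta_i(\bar y)\le\sum_iN_i\Delta_i^\star+C\ell\delta,$$
and $C\ell\le L/2$. ∎

### Proof of Lemma 2

Accuracy gives $U_i\ge g_i$ for all rows, and $U_i\le g_i+2w$ for saturated rows. The maximizer of $U$ lies in $I$, so it is saturated. Hence $v+\delta\le\bar v\le v+\delta+2w$, which is the first claim.

Now let $\delta\le4w$. For $i\in I^\star$, Observation 1 gives $U_i\ge g_i\ge\bar v-Cw\ge\bar v-\tau$, so $i\in I$. For $i\in I$, saturation gives $\Delta_i(\bar y)\le\tau+2w$. Then $\Delta_i^\star\le\tau+Cw$, which forces $\Delta_i^\star=0$. Thus $I=I^\star$.

Every row that a chart with row set $I$ depends on is saturated. For type 1 these are rows of $I$, and for types 2 and 3 all quotas equal $\ell=B$. On these rows, $\hat S$ is within $Cw\le\tau$ of $S^\star$. So the chart of Property 2 passes the distance test.

The finitely many earlier charts with row set $I^\star$ have closed sets $\Sigma$ that miss $S^\star$. For large $T$ they lie at distance more than $2\tau$ from $S^\star$ and fail the test. Finally, Property 2 gives $\|x^0-x^\star\|\le Cw\le\tau$. ∎

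### Proof of Lemma 3

The exceptional event is $\|\hat g-g\|>w$ in window 0. By Observation 2 and Markov's inequality, it has probability at most $C/(Bw^2)\le CB^{-3/4}$.

Suppose that it does not occur and that window 0 is not profitable. Then $|\hat\Delta_i-\Delta_i^\star|\le Cw$. So the rows of $I^\star$ are saturated in window 1. Every other row has $\tau<\Delta_i^\star/2\le\hat\Delta_i\le2\Delta_i^\star$, and hence $N_i\le CB$.

An unsaturated row has $12\sqrt{\Lambda/N_i}\le0.12\,\hat\Delta_i\le\Delta_i^\star/4$. If window 1 is accurate and not profitable, such a row satisfies
$$U_i\le g_i+\Delta_i^\star/2\le\bar v-\Delta_i^\star/2+Cw<\bar v-\tau.$$
So it is not in $I$. ∎

### Proof of Lemma 4

**Part 1.** If $b\ge v$, the sum of $v-r_t$ over all rounds but the last is at most $B^{5/4}$. The last round adds at most $1+\max_t|r_t|$, whose expectation is at most $1+\log(9T)$.

**A pathwise bound.** Suppose that the commitment is correct. For the analysis, continue it through $\lceil\log_2T\rceil+1$ complete epochs, with the opponent playing a fixed column after the true end.

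Let $\mu=\min_{i\in I}x_i^\star$, and recall that $\tau\le\mu/3$ for large $T$. Then $x^\star\in D$ and $p_{t,i}\ge x_i^\star/6$. For epoch $e$, with mixture $\bar y_e$ and $g_e=A\bar y_e$, define
$$\rho_e=\langle x^\star,g_e\rangle-v\ge0,\qquad z_e=\sqrt{L_e}\,\|\Pi g_e\|,$$
$$\chi_e=\sqrt{L_e}\,\|(\hat g_e-g_e)_I\|,\qquad V_e=\frac1{L_e}\sum_t\|(\hat a_t)_I\|^2.$$
Let $\zeta_e$ be $\sqrt{L_e}$ times the norm of $\hat S_e-S(\bar y_e)$, taken over the rows in $I$ for types 1 and 2 and over all rows for type 3. Then $|\hat z_e-z_e|\le\chi_e$, and
$$\mathbb E\chi_e^2\le C,\qquad\mathbb EV_e^2\le C,\qquad\mathbb E\zeta_e^2\le C\kappa_e^2.\tag{3}$$
The middle bound follows from Jensen's inequality and bounded fourth moments. The other two follow from Observation 2, using $1/\gamma_e=2\kappa_e^2$ for type 3.

Let $M_t$ be the martingale with increments $m_t=\langle x^\star-x_t+p_t,\ a_t-\hat a_t\rangle$, with time counted from the start of the commitment. Since $r_t=\langle p_t,\hat a_t\rangle$,
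$$v-r_t-m_t=\langle x^\star-x_t,\hat a_t\rangle+\big(v-\langle x^\star,a_t\rangle\big)+\langle x_t-p_t,a_t\rangle.\tag{4}$$
The second term is nonpositive and the third is at most $\gamma_e$. By Fact 3 with $u=x^\star$, the sum of (4) over any initial part of epoch $e$ is at most
$$\Gamma_e:=\frac{\|c_e-x^\star\|^2}{\eta_e}+(\kappa_e+\hat z_{e-1})V_e+\kappa_e.$$

For a complete epoch, use instead $u=x^\star+\alpha\Pi g_e$, where $\alpha=\mu/(4\sqrt n)\le1/4$. This point lies in $D$, because $u_i\ge3x_i^\star/4\ge x_i^0/2$. We have $L_e\langle\Pi g_e,\hat g_e\rangle\ge z_e^2-z_e\chi_e$ and $1/\eta_e\le L_e$. So the sum of (4) over the epoch is at most
$$\Gamma_e-L_e\rho_e+\alpha^2z_e^2-\alpha z_e^2+\alpha z_e\chi_e\ \le\ \Gamma_e-L_e\rho_e-\tfrac\alpha2z_e^2+\chi_e^2.\tag{5}$$

We now show that the negative terms in (5) pay for the error that the opponent induces in $c_{e+1}$. Since $\max_{i\in I}g_{e,i}-v\le\rho_e+2\|\Pi g_e\|$, Observation 1 and Property 2 give
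$$\|c_{e+1}-x^\star\|\le\min\Big\{2\tau,\ C\Big(\rho_e+\frac{z_e+\zeta_e}{\sqrt{L_e}}\Big)\Big\}.$$
Here we used that $c_{e+1}$ is a projection onto a convex set that contains $x^\star$. It follows that
$$L_{e+1}\|c_{e+1}-x^\star\|^2\le C(\tau L_e\rho_e+z_e^2+\zeta_e^2).$$
Also $z_e\le\hat z_e+\chi_e$ implies $z_e^2/(1+\hat z_e)\le z_e(1+\chi_e)$. Therefore
$$\Gamma_{e+1}\le C\Big(\tau L_e\rho_e+z_e(1+\chi_e+V_{e+1})+\frac{\zeta_e^2}{\kappa_e}+(\kappa_e+\chi_e)V_{e+1}+\kappa_e\Big).$$
Using $C\tau\le1$ and maximizing over $z_e$,
$$\Gamma_{e+1}-L_e\rho_e-\tfrac\alpha2z_e^2+\chi_e^2\le C\Big(\frac{\zeta_e^2}{\kappa_e}+\chi_e^2+\kappa_e(1+V_{e+1}^2)\Big).$$
Let $Z\ge0$ be $\Gamma_1$ plus the sum of these right-hand sides over $e\le\lceil\log_2T\rceil$. By (3), $\mathbb EZ\le C\sum_e\kappa_e\le CB$. Summing over the epochs, for every $t\le T$,
$$\sum_{t'\le t}(v-r_{t'})\le Z+M_t.\tag{6}$$

**Part 2.** Apply optional stopping to (6) at the end of the commitment.

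**Part 3.** If $b\le v-w$, then by (6) abandonment requires $Z>B^{5/4}/2$ or $\sup_t(M_t-wt)>B^{5/4}/2$. The first event has probability at most $CB^{-1/4}$ by Markov's inequality.

For the second, note that $\langle x^\star-x_t+p_t,\hat a_t\rangle$ is $r_t$ times a factor of absolute value at most 7. By (2), $\exp(\lambda M_t-441\lambda^2t)$ is a supermartingale for $0\le\lambda\le1/7$. Ville's inequality with $\lambda=w/441$ bounds the probability by $\exp(-wB^{5/4}/882)\le CB^{-1/4}$. ∎

### Proof of Lemma 5

**Removing the noise.** Let $\mu_i$ be the law of $K_{ij}$ when $j\sim y$, and let $\hat\mu_i$ be its characteristic function. The data are $Ky$ and the numbers $\varphi(\omega_q)\hat\mu_i(\omega_q)$, where $\varphi$ is the characteristic function of the noise. For $0\le\omega\le1$ we have $|\varphi(\omega)|\ge1-\omega^2/2\ge1/2$ and $|\hat\mu_i(\omega)|\ge\cos1$. Hence
$$\Psi(K,y)=\Big(Ky,\ \big(\hat\mu_i(\omega_q)/\hat\mu_1(\omega_q)\big)_{i,q}\Big)$$
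is a locally smooth function of the data, and it does not involve the noise.

**Uniqueness.** Suppose that the entries of $K\in[0,1]^{k\times k}$ are linearly independent over $\mathbb Q$, and that the coordinates of $y$ are positive and distinct. Let $\Psi(K',y')=\Psi(K,y)$, where $K'\in[0,1]^{k\times k}$ and $y'$ is any mixture.

Fix $i\ne1$. The signed measure $\mu_i*\mu_1'-\mu_i'*\mu_1$ has at most $2n^2$ atoms, all in $[0,2]$, and its transform vanishes at every $\omega_q$. These equations form a Vandermonde system with distinct nodes. So
$$\mu_i*\mu_1'=\mu_i'*\mu_1.\tag{7}$$

On the rational span of all the atoms, choose a $\mathbb Q$-linear map $\pi$ that fixes the atoms of $\mu_1$ and sends those of $\mu_i$ to zero. Put $\bar\pi=\mathrm{id}-\pi$. Pushing (7) forward by these two maps gives
$$\pi_\#\mu_1'=\pi_\#\mu_i'*\mu_1,\qquad\mu_i*\bar\pi_\#\mu_1'=\bar\pi_\#\mu_i'.$$

A convolution of probability measures on $\mathbb R$ with $k$ and $k'$ atoms has at least $k+k'-1$ atoms. The measures $\mu_1$ and $\mu_i$ have exactly $k$ atoms, and the primed measures have at most $k$. So $\pi_\#\mu_i'$ and $\bar\pi_\#\mu_1'$ are point masses. Since $\pi+\bar\pi=\mathrm{id}$, it follows that $\mu_1'$ is a translate of $\mu_1$ and $\mu_i'$ is a translate of $\mu_i$.

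The means agree, so $\mu_i'=\mu_i$ for all $i$. The distinct weights $y_j$ then determine which atoms of different rows share a column. Thus $(K',y')$ equals $(K,y)$ up to the order of the columns.

**Full rank.** The map $\Psi$ is analytic on the connected open set where $y>0$ and $|K_{ij}-K_{i1}|<3/2$ for all $i,j$. Suppose that its derivative were nowhere injective. By Fact 4, it would be constant along a curve through some point of the kind just considered, with $K\in(0,1)^{k\times k}$. This contradicts uniqueness. So the set $\mathcal N$ on which the derivative is not injective, or two coordinates of $y$ coincide, is null.

Adding constants to the rows of $K$ composes $\Psi$ with an invertible affine map. So $\mathcal N$ is invariant under these shifts, and its slice $\mathcal N_0$ with first column zero is null in dimension $k^2-1$.

Suppose that $(K,y)\in\mathcal N$ and $(K+F)y=\lambda\mathbf 1$. Then
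$$K=K_0+\big(\lambda\mathbf 1-(K_0+F)y\big)\mathbf 1^\top\qquad\text{for some }(K_0,y)\in\mathcal N_0.$$
Such matrices $K$ lie in the image of the null set $\mathcal N_0\times\mathbb R$ under a polynomial map between spaces of dimension $k^2$. They therefore form a null set. We discard it, together with the matrices whose entries are rationally dependent.

**The decoder.** Let $\mathcal K$ be the compact set of pairs with $K'\in[0,1]^{k\times k}$ and $y'_1\le\dots\le y'_k$. Order the true columns so that $(K,y)\in\mathcal K$. For some $c>0$,
$$\|\Psi(K',y')-\Psi(K,y)\|\ge c\,\|(K',y')-(K,y)\|\qquad\text{on }\mathcal K.$$
Near $(K,y)$ this follows from the injective derivative. Elsewhere it follows from uniqueness and compactness.

The decoder computes an estimate $\hat\Psi$ from the data and returns the lexicographically first minimizer of $\|\Psi-\hat\Psi\|$ over $\mathcal K$. If a denominator vanishes, it returns a fixed pair. Its error is at most $(2/c)\|\hat\Psi-\Psi(K,y)\|$. ∎

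### Proof of Theorem 3

Let $V^\star$ be the minimax value function and let $Q_s=R_s+F_s$, where $F_s(i,j)=\sum_{s'}P(s'\mid s,i,j)V^\star(s')$. The last layer leads to a terminal state of value zero. Almost every game has the following properties.

- All transition probabilities between consecutive layers are positive. For nonterminal $s'$, every square submatrix of $(P(s'\mid s,i,j))_{ij}$ is invertible.
- Each $Q_s$ has a unique equilibrium $(x_s,y_s)$, with supports $I_s$ and $J_s$.
- The entries of $R_s$ are distinct, and its square submatrices avoid the null sets of Lemma 5 for the corresponding submatrices of $F_s$.

The last two follow from Fubini's theorem, because $F_s$ does not depend on $R_s$.

Take as rows the maps $\pi$ from state paths $\sigma=(s_1,\dots,s_h)$ to actions. Take as columns the deterministic Markov policies $\nu$. A randomized Markov policy is a mixture of these. The reward is the return divided by $H$.

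Let $x^\star$ draw each $\pi(\sigma)$ independently from $x_{s_h}$. This strategy is optimal, $v=V^\star(s_1)/H$, and $I^\star$ consists of the maps with $\pi(\sigma)\in I_{s_h}$ for all $\sigma$.

**Regularity.** Let $y\in Y^\star$. Every state is reached with positive probability, so $x^\star$ earns more than $v$ against $\nu$ unless $\nu(s)\in J_s$ for all $s$. Hence $y$ is supported on such policies, and every row of $I^\star$ earns exactly $v$ against $y$.

Fix a path $\sigma$ and actions $i_l\in I_{s_l}$ for $l<h$. Let $q$ be the conditional law of $\nu(s_h)$ given that these actions produce $\sigma$. We claim that $q=y_{s_h}$, by backward induction on $h$.

By the claim for longer paths, any row of $I^\star$ has expected remaining return $V^\star(s_{h+1})$ given the path up to layer $h+1$. So playing $i\in I_{s_h}$ at $\sigma$ has remaining return $(Q_{s_h}q)_i$. Changing only $\pi(\sigma)$ within $I_{s_h}$ leaves the expected total return unchanged, so these numbers are all equal. Since $q$ is supported in $J_{s_h}$, Fact 1 gives $q=y_{s_h}$.

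Written out, the claim says that for all $j$ and all $i_l\in I_{s_l}$,
$$\mathbb E_{\nu\sim y}\Big[\big(\mathbf 1\{\nu(s_h)=j\}-y_{s_h}(j)\big)\prod_{l<h}P\big(s_{l+1}\mid s_l,i_l,\nu(s_l)\big)\Big]=0.$$
The Kronecker product of the transition submatrices on $I_{s_l}\times J_{s_l}$ is invertible. Hence $\nu(s_h)$ has law $y_{s_h}$ and is independent of $(\nu(s_l))_{l<h}$.

For any row, the law of an episode depends on $y$ only through these joint laws along paths. So $y$ has the same signature as the equilibrium Markov policy. Against that policy each row outside $I^\star$ earns less than $v$, since every path has positive probability. This proves Property 1.

**Decodability.** Besides the reward, use the features $\mathbf 1\{s_h=s\}\,r_h$ and the real and imaginary parts of $\mathbf 1\{s_h=s,\ s_{h+1}=s'\}\,e^{\mathrm i\omega_qr_h}$. Here the frequencies are set by the number of actions per state. Use one chart for each possible family $(I_s)_s$, with $\Sigma$ the whole space.

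For each $s$ and $i\in I_s$, fix a row of $I^\star$ that always plays $i$ at $s$. Divide its features by the probability of visiting $s$, which is read off at frequency zero. This gives the mean reward of $i$ and the numbers
$$\varphi(\omega_q)\sum_{j\in J_s}y_s(j)\,P(s'\mid s,i,j)\,e^{\mathrm i\omega_qR_s(i,j)}.\tag{8}$$

Summing (8) over $s'$ gives the data of Lemma 5, which returns $y_s$ and $R_s$ on $I_s\times J_s$. If $|I_s|=1$, the mean reward suffices. Division then gives $\varphi(\omega_q)$, and (8) becomes an invertible Vandermonde system for the transition probabilities.

Backward induction with the bordered systems of Fact 1 yields every $V^\star(s)$ and $x_s$, and hence $x^\star$. Each step is calm at the true values. Project the output onto $\mathcal P(I^\star)$, returning the uniform distribution where a step is undefined. This gives Property 2 with an atlas of type 1, and Theorem 1 applies. ∎

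### Proof of Lemma 6

For a strategy $x$ in $G$, put $\varepsilon(x)=v-\min_{j\in J^\star}(x^\top A)_j$. Let $y_{\min}$ be the least positive coordinate of $y^\star$. We have
$$v-\varepsilon(x)\le x^\top Ay^\star=v-\sum_ix_i\Delta_i^\star\le v.$$
So $x$ has mass at most $C\varepsilon(x)$ outside $I^\star$, and $|(x^\top A)_j-v|\le\varepsilon(x)/y_{\min}$ on $J^\star$. Inverting the bordered matrix gives $\|x-x^\star\|\le C\varepsilon(x)$, with $C$ locally uniform in $A$.

Let $\mathbb P_0$ be the law of the learner's history against i.i.d. play of $y^\star$. Let $\mathbb P_1$ be its law against a second opponent. In each round, with probability $\beta=\frac14\sqrt{y_{\min}/T}$, this opponent plays a best response to $p_t$ within $J^\star$, and otherwise it plays $y^\star$. Then
$$R_T(G)\ge\beta\,\mathbb E_1\sum_t\varepsilon(p_t)\ge\frac c{\sqrt T}\,\mathbb E_1\sum_t\|p_t-x^\star\|.\tag{9}$$
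In each round, the column distribution has $\chi^2$ divergence at most $\beta^2/y_{\min}$ from $y^\star$. The chain rule and data processing give $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le1/16$. Define $\mathbb P_0'$ and $\mathbb P_1'$ in the same way for $G'$.

Under $\mathbb P_0$, each play of a row outside $I^\star$ costs a fixed positive amount, and the other plays cost nothing. Hence $\mathrm{KL}(\mathbb P_0\|\mathbb P_0')\le C\,\mathrm{kl}\cdot R_T(G)$. If the right side exceeds $1/16$, the lemma follows, because $R_T(G')\ge0$.

Otherwise, three applications of Pinsker's inequality show that $\mathbb P_1$ and $\mathbb P_1'$ are within $3/5$ in total variation. On every history,
$$\sum_t\big(\|p_t-x^\star\|+\|p_t-x'\|\big)\ge T\|x^\star-x'\|.$$
Add (9) for the two games and integrate against $\min\{\mathbb P_1,\mathbb P_1'\}$, which has mass at least $2/5$. ∎

### Proof of Theorem 4

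By Facts 1 and 4, there is an open set $\Theta_0$ of full measure on which:

- the equilibrium is unique and analytic, with locally constant supports;
- $S^\star$ and $S^{\rm on}$ have locally constant rank;
- each observation probability at equilibrium is locally positive or locally zero.

For a fixed learner, $R_T$ is continuous in $\theta$, since the opponent solves a finite dynamic program. So the sets below are measurable.

**Lower bounds.** Let $\Phi$ be $S^\star$ or $S^{\rm on}$, and suppose that $\ker\mathrm D\Phi\not\subseteq\ker\mathrm Dx^\star$ at a point of $\Theta_0$. By Fact 4, there are coordinates on a small box around it in which $\Phi$ does not depend on the first coordinate, while some component of $x^\star$ has derivative bounded away from zero in that coordinate. In particular, the set of such points is open. Countably many boxes cover it.

Take $\Phi=S^\star$. By Lemma 6 with $\mathrm{kl}=0$, the set where $R_T=o(\sqrt T)$ meets each line parallel to the first axis of the box at most once. So it is null in the box.

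Take $\Phi=S^{\rm on}$, and two points of the box that differ by $T^{-1/6}$ in the first coordinate only. Their optimal strategies differ by at least $cT^{-1/6}$, and $\mathrm{kl}\le CT^{-1/3}$. By Lemma 6, their regrets sum to at least $c'T^{1/3}$, with $c'$ uniform on the box. For each $N$, the set where $R_T<c'T^{1/3}/2$ for all $T\ge N$ contains no such pair with $T\ge N$. By Fact 5 it is null, and so is the union over $N$.

This proves the last assertion of the theorem and the lower bound in case 2. For case 3, Lemma 6 shows that $S^\star$ determines $x^\star$ on the subset of $\Theta_0$ where $R_T=o(\sqrt T)$. If (G) fails, this subset cannot have full measure.

**Upper bounds.** In case 3, Exp3 [ACFS02] has expected regret $O(\sqrt T)$ against the fixed strategy $x^\star$, which earns at least $v$ per round.

Now suppose that (G) holds on a set $\Theta_1\subseteq\Theta_0$ of full measure. Then $\ker\mathrm DS^\star\subseteq\ker\mathrm Dx^\star$ throughout $\Theta_0$. Otherwise, by Fubini's theorem, $\Theta_1$ would contain two points of one of the lines above, contradicting (G).

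By Fact 4, each point of $\Theta_0$ then has a neighborhood on which $I^\star$ is constant and $x^\star$ is a Lipschitz function of $S^\star$. By inner regularity of Lebesgue measure, almost all of $\Theta_1$ is covered by compact sets $\Theta^{(1)},\Theta^{(2)},\ldots\subseteq\Theta_1$, each inside such a neighborhood.

The $k$-th chart has the row set $I^\star$ of $\Theta^{(k)}$ and the closed set $\Sigma=S^\star(\Theta^{(k)})$. Its map $f$ is a coordinatewise Lipschitz extension of the local function, projected onto $\mathcal P(I^\star)$.

Consider a covered $\theta$ and the first chart with row set $I^\star(\theta)$ and $S^\star(\theta)\in\Sigma$. At $S^\star(\theta)$, its map returns $x^\star(\theta')$ for some $\theta'\in\Theta_1$ with the same signature. By (G), this equals $x^\star(\theta)$. So Property 2 holds with an atlas of type 3.

If (L) also holds, the open set on which its inclusion fails is empty. The local functions can then be taken to depend on $S^{\rm on}$ only, and the atlas has type 2.

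Finally, suppose that $(I^\star,S^{\rm on})$ determines $x^\star$ on a set of full measure. Repeat the construction with $S^{\rm on}$ throughout, letting $\Sigma$ constrain only the rows in $I^\star$. The atlas then has type 1.

In each case Theorem 1 gives the stated bound. ∎
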